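# Min-Max neural network solutions of elliptic problems with Gauss quadrature: Thresholds for the weights of the test network

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elliptic problem on the cube $(0,1)^d$ can be approximated by a Min-Max problem for two tanh networks, with integrals computed by a composite Gauss rule of step $\mu$. We ask how large the parameters of the test network may be. The two architectures, the bound on the trial parameters and the boundary penalty are fixed. The test network has depth $L$ and parameters bounded by $B$, and we put $\Lambda=B^{L-1}$.

When the test function is normalized by its exact $W^{1,2}$ norm, the threshold is $\Lambda\sim\mu^{-2}$. Below it, if the test network contains the differences of trial networks, global solutions are quasi-optimal up to $O(\mu\sqrt\Lambda)$. Above it, their gradients tend to zero, whatever the right-hand side. For $d\ge4$ this last statement is proved under a growth restriction on $\Lambda$.

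When the norm is computed by the same Gauss rule, and the penalized solution is in $W^{2,2}$, quasi-optimality holds for $\Lambda\le c\mu^{-1}\log(1/\mu)$ under the same hypothesis on the test network. Beyond this order, for a constant scalar diffusion and a wide test network, the method approximates the solution of another elliptic equation, in which the diffusion coefficient is squared.

*Keywords:* Neural network, Elliptic PDE, Min-Max problem, Gauss quadrature, Locking, Error estimates

## 1. Introduction

A nonsymmetric elliptic problem has no natural energy to minimize. Weak adversarial methods [2] use two networks instead: a test network maximizes the normalized weak residual, and a trial network minimizes this maximum. Pousin [1, Problem (30)] studies a version with three particular features:

- the residual is evaluated by a tensor Gauss rule of step $\mu$;
- the test function is normalized by its exact $W^{1,2}$ norm;
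- the test parameters are confined to a ball.

His Theorem 11 bounds the error by the approximation errors of the two networks and a term $\mu C$, where $C$ depends on the computed pair. Enlarging the ball can only reduce the approximation error of the test network, but it also lets this network exploit the quadrature. How large may the ball be, and what is computed when it is too large?

Quasi-optimality with exact integrals was proved by Bertoluzza, Burman and He [3]. For Monte Carlo points, Jiao, Lai, Wang, Yang and Yang [4] obtained sufficient conditions for convergence through Rademacher complexities. Berrone, Canuto and Pintore [5] analysed quadrature for piecewise polynomial test functions. That a trial network can exploit a fixed rule was observed by Rivera, Taylor, Omella and Pardo [6] and studied by Langer [7], who points out that nodal gradients do not control nodal values. We know of no earlier work giving a necessary condition on the weights of the test network, or identifying the limit when this condition fails.

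We do both, for global solutions, fixed tanh architectures and bounded trial parameters. The relevant quantity is the steepness $\Lambda=B^{L-1}$ of the test network. One might expect the condition $\mu\Lambda\ll1$, under which the grid resolves every test function. With the exact norm, the correct condition is the much weaker $\mu^2\Lambda\ll1$ (Theorem 5). Indeed, a step of width $1/\Lambda$ placed on a plane of nodes has norm of order $\sqrt\Lambda$, and the rule credits it with a residual of order $\mu\Lambda$. The main point is that below the threshold no network does better, whatever cancellations occur between its neurons. Above the threshold the solution becomes asymptotically constant, with a restriction on the growth of $\Lambda$ if $d\ge4$.

It is natural to compute the norm by the same rule as the residual. For a constant scalar diffusion and a wide test network, this lowers the threshold to the order $\mu^{-1}\log(1/\mu)$, beyond which the method approximates a different equation (Theorem 9). For example, $-\nu\Delta u+u=g$ is replaced by $-\nu^2\Delta u+u=g$. The quasi-optimality statements assume that differences of trial networks are test networks, and the one for the Gauss norm also assumes $W^{2,2}$ regularity.

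Several ideas are borrowed. The Céa argument is in the spirit of [3]. Finiteness theorems for sigmoidal networks go back to Macintyre and Sontag [9], and the passage from valency to doubling inequalities follows Roytwarf and Yomdin [10]. Lemma 2 is a functional form of Davenport's lattice point principle [11], and Lemma 3 uses the idea of Yomdin's discrete Remez inequality [12]. Grohs and Trödler [8] recently proved stable sampling of tanh networks on compact sets of regular parameters. Here we need, and prove on uniform grids, an inequality valid for all parameters with explicit growth in $B$.

Section 2 contains the estimates on networks. Section 3 treats the exact normalization and Section 4 the normalization by the Gauss rule. Two proofs are postponed to the annexes.

## 2. Neural networks

Let $\Omega=(0,1)^d$, and let $\|\cdot\|$ denote the norm of $W^{1,2}(\Omega)$. A network of depth $L\ge2$ is a scalar function
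$$v=\mathcal A_L\circ\tanh\circ\mathcal A_{L-1}\circ\cdots\circ\tanh\circ\mathcal A_1$$
with affine maps $\mathcal A_l$. Fix $L$ and the hidden widths. For $B\ge1$, let $\mathcal V$ be the set of these functions for which all coefficients of $\mathcal A_1,\dots,\mathcal A_{L-1}$ have modulus at most $B$. A bound on $\mathcal A_L$ would disappear in the normalization, so none is imposed. We put
$$\Lambda=B^{L-1}.$$
The constants $c,C>0$ may depend on the architectures and on all fixed data, but never on $B$ or on the quadrature step.

For $f\in C(\overline\Omega)$ and $S\subset\{1,\dots,d\}$, let $M_S(x)$ be the maximum of $|f|$ when the variables $x_i$, $i\in S$, range over $[0,1]$ and the others are frozen.

**Lemma 1.** *There are $p\in\mathbb N$, $K\ge1$ and $r\in(0,1]$, depending only on $d$ and the architecture, with the following properties. Let $v\in\mathcal V$, let $f$ be $v$ or one of its first derivatives, and let $\phi(t)=f(x+te_j)$ with $x\in\mathbb R^d$.*

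*(a) Every set $\{t\in\mathbb R:|\phi(t)|\le\epsilon\}$ has at most $p$ connected components. On a segment of $\overline\Omega$ parallel to an axis, $f$ and each $M_S$ have total variation at most $p$ times their maximum modulus on that segment.*

*(b) If $I$ is an interval of length $h=r/\Lambda$ and $3I$ is the concentric interval of length $3h$, then*
$$\sup_{3I}|\phi|\le \frac Kh\int_I|\phi|.$$

**Proof.** See Annex A. ∎

Every point of $[0,1]$ lies in an interval $I\subset[0,1]$ of length $h$. Using (b) and Hölder's inequality in one variable after another, we get for $1\le\gamma<\infty$
$$M_S\le C\Lambda^{|S|/\gamma}\Big(\int_{[0,1]^S}|f|^\gamma\,dx_S\Big)^{1/\gamma}.\tag{1}$$

### 2.1. Steep networks

Put $\tau_s(y)=s\tanh(y/s)$ and
$$\sigma_B=\tanh\circ\,\tau_B\circ\tau_{B^2}\circ\cdots\circ\tau_{B^{L-2}},$$
so that $\sigma_B=\tanh$ if $L=2$. Let $\ell$ be an affine function whose coefficients have modulus at most $\Lambda$. Then $\sigma_B(\ell)\in\mathcal V$, and one neuron per hidden layer is enough: take $\mathcal A_1=B^{2-L}\ell$ and the weight $B$ between consecutive hidden layers.

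The function $\sigma_B$ is odd, $|\sigma_B|\le1$ and $0<\sigma_B'\le1$. As $B\to\infty$ it converges to $\tanh$ in $C^1$ on bounded intervals. Since $\tau_s$ is increasing and $\tau_s(y)\ge y\tanh1$ on $[0,s]$, the argument of the outer $\tanh$ has modulus at least $(\tanh1)^{L-2}\min(|y|,B)$. Hence
$$\sigma_B'(y)+1-|\sigma_B(y)|\le Ce^{-c\min(|y|,B)}.\tag{2}$$

### 2.2. Numerical integration of networks

Fix $k\ge1$, and let $1/\mu$ be an integer. Let $q$ be the $k$-point Gauss–Legendre rule repeated on the cells of length $\mu$ of $[0,1]$. Its weights lie between $c\mu$ and $\mu$. Its nodes are at distance at least $c\mu$ from each other and from $0$ and $1$. Let $Q$ be the tensor rule on $\Omega$, and let $Q_\partial$ be the sum of the tensor rules on the faces. We put
$$\rho=\mu\sqrt\Lambda .$$

**Lemma 2.** *Let $v$ and $f$ be as in Lemma 1, and let $\psi$ be Lipschitz on $\overline\Omega$. Then*
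$$\Big|Q(\psi f)-\int_\Omega\psi f\Big|\le C\|\psi\|_{W^{1,\infty}}(\rho+\rho^d)\|f\|_{L^2(\Omega)},\tag{3}$$
*and the same inequality holds on each face, with the $L^2$ norm of the face. If $\rho\ge1$, then also*
$$|Q(\psi v)|\le C\|\psi\|_{W^{1,\infty}}\big(1+\sqrt{\mu\rho}+\mu^2\rho^{d-2}\big)\|v\|.\tag{4}$$

**Proof.** On each cell the weights are positive and have sum $\mu$. Thus $|q\phi-\int_0^1\phi|\le\mu\operatorname{Var}\phi$ for every $\phi$ of bounded variation. Write $q_i$ and $\int_i$ for the rule and the integral in the variable $x_i$. Lemma 1(a) gives
$$\big|(q_j-\textstyle\int_j)(\psi f)\big|\le C\mu\|\psi\|_{W^{1,\infty}}M_{\{j\}},\qquad q_iM_S\le\int_iM_S+p\mu M_{S\cup\{i\}}\quad(i\notin S).$$
Now use the identity
$$Q-\int_\Omega=\sum_{j=1}^d q_1\cdots q_{j-1}\,\textstyle\int_{j+1}\cdots\int_d\,(q_j-\int_j).$$
In the $j$th term, apply the first inequality, and then the second for $i=1,\dots,j-1$. This is allowed because the $q_i$ and $\int_i$ are positive and act on different variables. We obtain
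$$\Big|Q(\psi f)-\int_\Omega\psi f\Big|\le C\|\psi\|_{W^{1,\infty}}\sum_{S\ne\emptyset}\mu^{|S|}\int_\Omega M_S.\tag{5}$$
By (1) with $\gamma=2$, we have $\mu^{|S|}\int_\Omega M_S\le C\rho^{|S|}\|f\|_{L^2}$, which proves (3). On a face the argument is the same, with one variable frozen.

For (4), take $f=v$ and $s=|S|$. Use (1) with $\gamma=4s$ if $s\le2$, and with $\gamma=2s/(s-2)$ if $s\ge3$. In both cases $W^{1,2}((0,1)^s)$ embeds in $L^\gamma$. After integration in the remaining variables,
$$\mu^s\int_\Omega M_S\le C\|v\|\times\begin{cases}\mu\Lambda^{1/4}=\sqrt{\mu\rho},&s\le2,\\ \mu^s\Lambda^{(s-2)/2}=\mu^2\rho^{s-2},&s\ge3.\end{cases}$$
Inserting this in (5) gives (4). ∎

**Lemma 3.** *If $\mu\le1/(p+1)$, then for $f$ as in Lemma 1,*
$$\int_\Omega f^2\le Ce^{C\mu\Lambda}\,Q(f^2).$$

**Proof.** Since $\mathcal V$ increases with $B$, we may assume $\mu\Lambda\ge1$, so that $h\le\mu$. It is enough to prove $\int_0^1\phi^2\le Ce^{C\mu\Lambda}q(\phi^2)$ on every line parallel to an axis, and to apply this in each variable in turn.

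Divide $[0,1]$ into blocks of between $p+1$ and $2p+1$ consecutive cells. In a given block, take the first node of each cell, and let $\epsilon$ be the largest value of $|\phi|$ at these nodes. By Lemma 1(a), two of them lie in the same component of $\{|\phi|\le\epsilon\}$. Hence $|\phi|\le\epsilon$ on an interval of length $h$ inside the block.

By Lemma 1(b), the supremum of $|\phi|$ grows by a factor at most $K$ from an interval of length $h$ to an adjacent one. The whole block is reached in at most $C\mu\Lambda$ steps, so $|\phi|\le K^{C\mu\Lambda}\epsilon$ on it. Finally, $\mu\epsilon^2$ is at most $C$ times the contribution of the block to $q(\phi^2)$. Summing over the blocks ends the proof. ∎

## 3. The case of an exact normalization

Consider the operator
$$Aw=-\operatorname{div}(a\nabla w)+Tw,\qquad Tw=b\cdot\nabla w+a_0w.$$
The coefficients $a,b,a_0$ and the right-hand side $g$ are Lipschitz on $\overline\Omega$. We assume that $a\xi\cdot\xi\ge\alpha|\xi|^2$ and $a_0-\frac12\operatorname{div}b\ge\alpha$ for some $\alpha>0$. As in [1], the Dirichlet condition is penalized. Fix $\eta>0$ with $\eta\sup|b|\le2$, and put
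$$(w,v)_\eta=\int_\Omega\big(a\nabla w\cdot\nabla v+v\,Tw\big)+\frac1\eta\int_{\partial\Omega}wv,\qquad J(w,v)=(w,v)_\eta-\int_\Omega gv.$$
An integration by parts gives $(v,v)_\eta\ge\alpha\|v\|^2$. Hence there is a unique $u_\eta\in W^{1,2}(\Omega)$ with $J(u_\eta,\cdot)=0$. Errors will be measured against $u_\eta$; for its distance to the Dirichlet solution see [4, Lemma 2.4]. Replacing the integrals by $Q$ and $Q_\partial$ defines $(\cdot,\cdot)^G_\eta$ and $J^G$.

Let $\mathcal U$ be the set of realizations of a second fixed tanh architecture, with all parameters in a fixed interval $[-B_0,B_0]$. It is compact in $C^2(\overline\Omega)$ and contains $0$. The Min-Max problem is
$$\underline u\in\operatorname*{Argmin}_{w\in\mathcal U}F(w),\qquad F(w)=\sup_{v\in\mathcal V\setminus\{0\}}\frac{J^G(w,v)}{\|v\|}.\tag{6}$$
This is Problem (30) of [1] in quotient form, with a constraint on the trial parameters in place of a penalty (see Remark 6). Lemma 2 and the trace inequality give
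$$|J^G(w,v)-J(w,v)|\le C(1+\|w\|_{C^2})(\rho+\rho^d)\|v\|\qquad(w\in C^2(\overline\Omega),\ v\in\mathcal V).\tag{7}$$
Thus $F$ is finite. It is also lower semicontinuous, so (6) has a solution. Since $\mathcal V=-\mathcal V$, we may replace $J^G$ by $|J^G|$ in the supremum.

For the upper error bounds we use the hypothesis
$$\mathcal U-\mathcal U\subset\mathcal V.\tag{H}$$
It holds if the test network has the same depth as the trial network, at least twice its widths, and $B\ge B_0$.

Constants denoted by $C_0$ depend only on $d$, $\eta$ and the coefficients of $A$, and not on the networks. Distances are taken in $W^{1,2}(\Omega)$. Limits are taken along sequences of pairs $(\mu,B)$ with $\mu\to0$.

**Lemma 4.** *Assume that $\mu\Lambda\to\infty$, that $w_\mu\in\mathcal U$ converges to $w$ in $C^2(\overline\Omega)$, and that $F(w_\mu)/\rho\to0$. Then $w$ is constant.*

**Proof.** Fix a direction $j$ and write $x'$ for the other variables. Fix also $t\in(0,1)$, $\xi\in\mathbb R^{d-1}$ and $\beta\in\mathbb R$. Let $t_\mu$ be a node of $q$ with $|t_\mu-t|\le\mu$, and let $\omega_\mu\ge c\mu$ be its weight. For large $B$, the function
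$$v=\sigma_B(\ell),\qquad \ell(x)=\tfrac\Lambda2(x_j-t_\mu)+\xi\cdot x'+\beta,$$
belongs to $\mathcal V$. Since $\sigma_B'\le1$ and $\int_0^1\sigma_B'(\ell)\,dx_j\le4/\Lambda$, we have $\|v\|\le C\sqrt\Lambda$. The function $v$ and its derivatives in $x'$ are bounded, so
$$J^G(w_\mu,v)=\tfrac\Lambda2\,Q\big((a\nabla w_\mu)_j\,\sigma_B'(\ell)\big)+O(1).$$

The $i$th node of $q$ on either side of $t_\mu$ is at distance at least $ci\mu$ from it. By (2), the nodes with $x_j\ne t_\mu$ contribute at most
$$C\mu\Lambda\sum_{i\ge1}e^{-ci\mu\Lambda}+C\Lambda e^{-cB}=o(\mu\Lambda).$$
The nodes with $x_j=t_\mu$ contribute $\frac12\Lambda\omega_\mu(\Phi+o(1))$, where
$$\Phi=\int_{(0,1)^{d-1}}(a\nabla w)_j(t,x')\,\tanh'(\xi\cdot x'+\beta)\,dx'.$$
Therefore $F(w_\mu)\ge c\rho\,(|\Phi|-o(1))$, and the hypothesis gives $\Phi=0$.

This holds for all $\xi$ and $\beta$. Differentiate with respect to $\xi$ at $\xi=0$. As no derivative of $\tanh$ vanishes identically, all moments of $(a\nabla w)_j(t,\cdot)$ are zero. Since $j$ and $t$ are arbitrary, $a\nabla w=0$, and hence $\nabla w=0$. ∎

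**Theorem 5.** *Let $\underline u$ be any solution of Problem (6), and recall that $\rho=\mu B^{(L-1)/2}$.*

*(i) If (H) holds and $\rho\le1$, then*
$$\|\underline u-u_\eta\|+F(\underline u)\le C_0\operatorname{dist}(u_\eta,\mathcal U)+C\rho.$$

*(ii) If $g\not\equiv0$ and $\mu\Lambda\to\infty$, then $\liminf F(\underline u)/\min(1,\rho)>0$.*

*(iii) Assume that $\rho\to\infty$. If $d\ge4$, assume also that $\mu^2\rho^{d-3}\to0$. Then, for every $g$ and every test architecture,*
$$\|\nabla\underline u\|_{L^\infty(\Omega)}\to0.$$

*In particular, suppose that (H) holds, $g\not\equiv0$ and $u_\eta\in\mathcal U$. Then the Min-Max value tends to zero if and only if $\mu^2B^{L-1}\to0$. It is of exact order $\rho$ when $\mu\Lambda\to\infty$ and $\rho\le1$.*

**Proof.** (i) Let $z\in\mathcal U$ be a best approximation of $u_\eta$. Since $J(z,v)=(z-u_\eta,v)_\eta$, estimate (7) gives
$$F(\underline u)\le F(z)\le C_0\|z-u_\eta\|+C\rho.$$
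By (H), $e=\underline u-z$ is a test function. Using (7) again,
$$\alpha\|e\|^2\le J(\underline u,e)-J(z,e)\le\big(F(\underline u)+C\rho+C_0\|z-u_\eta\|\big)\|e\|.$$
The triangle inequality gives (i).

(ii) Otherwise, along a subsequence, $F(\underline u)\to0$, $F(\underline u)/\rho\to0$ and $\underline u\to w$ in $C^2$. By Lemma 4, $w$ is constant. Testing with $\sigma_B(\xi\cdot x+\beta)$ and passing to the limit gives $J(w,\tanh(\xi\cdot x+\beta))=0$ for all $\xi\in\mathbb R^d$ and $\beta\in\mathbb R$. These functions span a dense subspace of $W^{1,2}(\Omega)$ [13], so $J(w,\cdot)=0$.

Test functions with compact support now give $g=a_0w$. The test function $1$ then gives $w=0$. Thus $g\equiv0$, a contradiction.

(iii) By optimality and (4),
$$\frac{F(\underline u)}\rho\le\frac{F(0)}\rho\le C\Big(\frac1\rho+\sqrt{\frac\mu\rho}+\mu^2\rho^{d-3}\Big)\to0.$$
Moreover $\mu\Lambda=\rho^2/\mu\to\infty$. By Lemma 4, every limit point of $\underline u$ in the compact set $\mathcal U$ is constant, which proves (iii).

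The last assertions follow from (i) and (ii), because $\mu\Lambda\to\infty$ along any subsequence on which $\rho$ stays away from zero. ∎

**Remark 6.** In [1] the trial parameters are free, and the term $\frac1{4\eta}\sum_i\big((\theta_i^2-B_0^2)^+\big)^2$ is added to the loss. At a minimizer this term is at most $F(0)$. By Lemma 2, $F(0)$ is bounded when $\rho\le1$, and also when $\rho\ge1$ and $\mu\rho+\mu^2\rho^{d-2}$ is bounded. In this range the minimizers stay in a fixed larger cube of parameters, and the proof applies unchanged, with (H) required for that cube.

**Remark 7.** For $d\ge4$, part (iii) covers the window $\mu^{-2}\ll\Lambda\ll\mu^{-2(d-1)/(d-3)}$. For larger $\Lambda$, and at the critical scale where $\rho$ is of order one, part (ii) shows that the Min-Max value stays away from zero, but we do not identify the limit of $\underline u$. The dependence of $C$ on the architectures is not explicit.

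## 4. The case of a normalization by the Gauss rule

We now use the discrete form of the penalized norm of [1],
$$\|v\|_G^2=Q(|\nabla v|^2+v^2)+\frac1\eta Q_\partial(v^2),$$
and consider
$$\hat u\in\operatorname*{Argmin}_{w\in\mathcal U}\hat F(w),\qquad\hat F(w)=\sup_{v\in\mathcal V,\ \|v\|_G\ne0}\frac{J^G(w,v)}{\|v\|_G}.\tag{8}$$

Equip $\mathbb H=L^2(\Omega)^d\times L^2(\Omega)\times L^2(\partial\Omega)$ with the norm
$$|(P,s,s_\partial)|^2=\int_\Omega(|P|^2+s^2)+\frac1\eta\int_{\partial\Omega}s_\partial^2.$$
Let $|\cdot|_G$ and $\langle\cdot,\cdot\rangle_G$ be the Gauss versions of this norm and of its scalar product. Put
$$Y(w)=(a\nabla w,\ Tw-g,\ w|_{\partial\Omega}),\qquad Z(v)=(\nabla v,\ v,\ v|_{\partial\Omega}).$$
Then $J^G(w,v)=\langle Y(w),Z(v)\rangle_G$ and $\|v\|_G=|Z(v)|_G$, so that
$$0\le\hat F(w)\le|Y(w)|_G.\tag{9}$$
As before, (8) has a solution.

When $a=\nu\,\mathrm{Id}$ with a constant $\nu>0$, let $u^*$ be the minimizer of $|Y(w)|$ over $W^{1,2}(\Omega)$. By Friedrichs' inequality, $|Y(w)-Y(w')|$ is equivalent to $\|w-w'\|$, so $u^*$ exists and is unique. It is characterized by
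$$\int_\Omega\big(\nu^2\nabla u^*\cdot\nabla v+(Tu^*-g)\,Tv\big)+\frac1\eta\int_{\partial\Omega}u^*v=0\qquad\forall v\in W^{1,2}(\Omega).\tag{10}$$

The next lemma says that, in the regime
$$\frac{\mu\Lambda}{\log(1/\mu)}\to\infty,\tag{11}$$
a test network can choose its gradient, its interior values and its boundary values independently at the nodes.

**Lemma 8.** *There is a set $\mathcal G\subset\mathbb H$ of triples with bounded Riemann integrable components, with the following properties.*

*(a) Its closed span contains every triple $(\nabla\varphi,s,s_\partial)\in\mathbb H$ with $\varphi\in W^{1,2}(\Omega)$.*

*(b) Let $X$ be a linear combination of $m$ elements of $\mathcal G$. If all hidden widths are at least $m$ and (11) holds, there are $v_\mu\in\mathcal V$ with $|Z(v_\mu)-X|_G\to0$.*

**Proof.** See Annex B. ∎

**Theorem 9.** *Let $\hat u$ be any solution of Problem (8).*

*(i) Assume (H), $u_\eta\in W^{2,2}(\Omega)$ and $\mu\le1/(p+1)$. Then*
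$$\|\hat u-u_\eta\|\le C_0\operatorname{dist}(u_\eta,\mathcal U)+Ce^{C\mu\Lambda}\mu^{1/(d+2)}.$$
*In particular, there is $c>0$ such that the last term tends to zero whenever $\Lambda\le c\mu^{-1}\log(1/\mu)$.*

*(ii) Assume that $a=\nu\,\mathrm{Id}$ with a constant $\nu>0$. For every $\delta>0$ there is $m$, depending only on $\delta$, $\mathcal U$ and the data, with the following property. If all hidden widths of the test network are at least $m$ and (11) holds, then*
$$\limsup\|\hat u-u^*\|\le C_0\operatorname{dist}(u^*,\mathcal U)+\delta.$$

**Proof.** (i) The Cauchy–Schwarz inequality gives $|(y,v)_\eta^G|\le C_0\|y\|_G\|v\|_G$. For $y\in C^2(\overline\Omega)$, the first order quadrature estimate for Lipschitz integrands gives
$$\|y\|_G\le C_0\|y\|+C\sqrt\mu\,\|y\|_{C^2},\qquad|(y,y)_\eta^G-(y,y)_\eta|\le C\mu\|y\|_{C^2}^2.\tag{12}$$

Put $\epsilon=\mu^{1/(d+2)}$, so that $\sqrt\mu\,\epsilon^{-d/2}=\epsilon$. Extend $u_\eta$ to $W^{2,2}(\mathbb R^d)$ and mollify at scale $\epsilon$. This gives $\varphi$ with
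$$\|\varphi-u_\eta\|\le C\epsilon,\qquad\|\varphi\|_{C^2}\le C\epsilon^{-d/2}.$$
Let $z\in\mathcal U$ be a best approximation of $u_\eta$. For $v\in\mathcal V$,
$$J^G(z,v)=(z-\varphi,v)^G_\eta+(J^G-J)(\varphi,v)+(\varphi-u_\eta,v)_\eta.$$
By (12), the first term is at most $(C_0\|z-u_\eta\|+C\epsilon)\|v\|_G$. Since $\rho=\sqrt\mu\sqrt{\mu\Lambda}$, we have $\rho+\rho^d\le C\sqrt\mu\,e^{\mu\Lambda}$. By (7), the other two terms are therefore at most $C\epsilon e^{\mu\Lambda}\|v\|$. Lemma 3 gives $\|v\|\le Ce^{C\mu\Lambda}\|v\|_G$, and hence
$$\hat F(\hat u)\le\hat F(z)\le C_0\|z-u_\eta\|+Ce^{C\mu\Lambda}\epsilon.$$

The function $e=\hat u-z$ belongs to $\mathcal V$ and is bounded in $C^2$. By (12),
$$\alpha\|e\|^2\le J^G(\hat u,e)-J^G(z,e)+C\mu\le2\hat F(z)\big(C_0\|e\|+C\sqrt\mu\big)+C\mu.$$
Thus $\|e\|\le C_0\hat F(z)+C\sqrt\mu$, and (i) follows.

(ii) Let $\delta'>0$. The first component of $Y(w)$ is the gradient of $\nu w$. By Lemma 8(a), the compact set $Y(\mathcal U)$ lies in the closed span of $\mathcal G$. Hence there are $m$ elements of $\mathcal G$ whose span $E$ is within distance $\delta'$ of every point of $Y(\mathcal U)$. This defines $m$.

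Take a subsequence along which $\hat u\to w$ in $C^2$, and let $X$ be the orthogonal projection of $Y(w)$ on $E$. The rules $Q$ and $Q_\partial$ converge on Riemann integrable functions, since they lie between the Darboux sums. The test functions of Lemma 8(b) therefore satisfy
$$J^G(\hat u,v_\mu)\to\langle Y(w),X\rangle=|X|^2,\qquad\|v_\mu\|_G\to|X|.$$
It follows that $\liminf\hat F(\hat u)\ge|X|$, which is trivial if $X=0$.

On the other hand, (9) gives $\limsup\hat F(\hat u)\le|Y(z)|$ for every $z\in\mathcal U$. Consequently
$$|Y(w)|^2\le|X|^2+\delta'^2\le|Y(z)|^2+\delta'^2.$$
By (10), $|Y(y)|^2=|Y(u^*)|^2+|Y(y)-Y(u^*)|^2$ for all $y\in W^{1,2}(\Omega)$. Using this for $y=w$ and $y=z$, we find
$$\|w-u^*\|\le C_0\big(\|z-u^*\|+\delta'\big).$$
Choose $\delta'=\delta/C_0$ and minimize over $z$. Every limit point of $\hat u$ satisfies the resulting bound, which proves (ii). ∎

**Remark 10.** Take $A=-\nu\Delta+1$ and $g\not\equiv0$. Here $u_\eta\in W^{2,2}(\Omega)$ because the cube is convex [14, Section 3.2], and (10) is the penalized problem for
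$$-\nu^2\Delta u^*+u^*=g.$$
If $\nu\ne1$, then $u^*\ne u_\eta$. Otherwise, subtracting the two weak formulations would make $u_\eta$ constant, which was excluded in the proof of Theorem 5(ii).

Choose $\mathcal U$ rich enough to approximate both functions well, and a test network which satisfies (H) and is wide enough for Theorem 9(ii). Throughout the range
$$\mu^{-1}\log(1/\mu)\ll B^{L-1}\ll\mu^{-2},$$
Problem (6) then approximates $u_\eta$, while Problem (8), with the same networks and the same nodes, approximates $u^*$. So the order $\mu^{-1}\log(1/\mu)$ in Theorem 9(i) cannot be improved. For the model operator $-\Delta+1$ the two limits coincide, and an experiment on this operator would not reveal the defect.

## Annex A

**Proof of Lemma 1.** We use two classical results.

*Uniform finiteness.* The real field with the exponential function and the restricted analytic functions is o-minimal [15]. In an o-minimal structure, the members of a definable family of sets have a uniformly bounded number of connected components [16, Chapter 3].

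*Cartwright's theorem* [17, Theorem 2.3]. If $\psi(\zeta)=\sum c_n\zeta^n$ is holomorphic in the unit disc and takes each value at most $p$ times, then
$$|\psi(\zeta)|\le C(p)\,(1-|\zeta|)^{-2p}\max_{0\le n\le p}|c_n|.$$

(a) The functions $f$ and $M_S$ are definable jointly in $x$ and the network parameters. Hence the sublevel sets of $|\phi|$, and the level sets of $f$ and $M_S$ on segments, have at most $p'$ components, with $p'$ depending only on $d$ and the architecture.

For all but countably many levels these components are points. The total variation of a continuous function is the integral over the levels of the number of preimages (Banach's formula). It is therefore at most $p'$ times the oscillation, and (a) holds for any $p\ge2p'$.

(b) For $|\operatorname{Im}z|\le\pi/4$ we have $|\tanh'z|\le2$, and so $|\operatorname{Im}\tanh z|\le2|\operatorname{Im}z|$. Let $n$ be the largest hidden width, and put $R=(2n)^{1-L}/\Lambda$.

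Evaluate the network at $x+\zeta e_j$ with $|\operatorname{Im}\zeta|<R$. By induction, the arguments of $\tanh$ in the hidden layer $l$ have imaginary parts of modulus at most $(2n)^{l-1}B^lR\le1/2$. The first derivatives of $v$ are polynomials in the weights and the outputs of the neurons. In all cases, then, $\phi$ extends holomorphically to the strip $|\operatorname{Im}\zeta|<R$.

The formula
$$\tanh(s+iy)=\frac{\sinh2s+i\sin2y}{\cosh2s+\cos2y},\qquad|y|\le\pi/4,$$
shows that this extension is definable jointly in $\zeta$, $x$, $B$ and the network parameters. Enlarging $p$, we may assume that its level sets in the strip have at most $p$ components. If $\phi$ is not constant, it then takes each value at most $p$ times. This holds with multiplicities, because a multiple root splits into simple ones when the value is perturbed.

Put $h=R/3$. Let $t_0$ be the midpoint of $I$, and let $\psi(\zeta)=\phi(t_0+R\zeta)$. We may assume that $\psi$ is not constant, and normalize it so that $\max_{0\le i\le p}|c_i|=1$. Cartwright's theorem gives
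$$\sup_{|\zeta|\le1/2}|\psi|\le C(p).$$
It also shows that all such normalized functions form a normal family. No limit of this family is identically zero, so no limit vanishes on an interval. Hence
$$\int_{-1/6}^{1/6}|\psi|\ge c(p)>0.$$
These two inequalities give (b), with $r=(2n)^{1-L}/3$. ∎

## Annex B

**Proof of Lemma 8.** The set $\mathcal G$ consists of three families. Each element will be reached with one neuron per hidden layer. Linear combinations are then obtained by placing such networks side by side, which proves (b). Under (11) we have $B\to\infty$ and, for every $c>0$,
$$\Lambda e^{-c\min(\mu\Lambda,B)}\to0.\tag{13}$$

*First family.* It consists of the triples $Z(\tanh(\xi\cdot x+\beta))$ with $\xi\in\mathbb R^d$ and $\beta\in\mathbb R$. They are reached by $v_\mu=\sigma_B(\xi\cdot x+\beta)$.

*Second family.* It consists of the triples $(0,H,H|_{\partial\Omega})$, where $H=\operatorname{sign}(\xi\cdot x-t)$, $\xi\in\mathbb Z^d\setminus\{0\}$ and $t$ is irrational.

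The values of $\xi\cdot x$ at the interior and boundary nodes lie in at most $(k+1)^d$ cosets of $\mu\mathbb Z$. Hence there is $t_\mu$, with $|t_\mu-t|\le\mu$, at distance at least $c\mu$ from all these values. Take
$$v_\mu=\sigma_B\Big(\frac{\Lambda\,(\xi\cdot x-t_\mu)}{|\xi|+|t|+1}\Big).$$
By (2) and (13), both $\nabla v_\mu$ and $v_\mu-\operatorname{sign}(\xi\cdot x-t_\mu)$ tend to zero uniformly on the nodes.

The nodes where this sign differs from $H$ lie in the slab $|\xi\cdot x-t|\le\mu$. Their total weight tends to zero, in $\Omega$ and on each face, because the hyperplane $\xi\cdot x=t$ contains no face.

*Third family.* For a face $\Gamma$ with tangential variables $x'$, it consists of the triples
$$\big(0,\ 0,\ \mathbf 1_\Gamma\,(\tanh(\xi\cdot x'+\beta)-1)\big),\qquad\xi\in\mathbb R^{d-1},\ \beta\in\mathbb R.$$
The distance to $\Gamma$ is affine on $\overline\Omega$, and we take
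$$v_\mu=\sigma_B\big(\tfrac\Lambda2\operatorname{dist}(x,\Gamma)+\xi\cdot x'+\beta\big)-1.$$
On $\Gamma$, this function converges uniformly to the required one. All other nodes are at distance at least $c\mu$ from $\Gamma$. There, $v_\mu$ and $\nabla v_\mu$ tend uniformly to zero by (2) and (13).

It remains to prove (a). By the density theorem of [13], the closed span of the third family contains every triple $(0,0,s_\partial)$. The functions $H$ of the second family span the step functions of $\xi\cdot x$ with irrational break points. These approximate $\cos(2\pi\xi\cdot x)$ and $\sin(2\pi\xi\cdot x)$ uniformly, so they span a dense subspace of $L^2(\Omega)$. The closed span of $\mathcal G$ therefore contains every triple $(0,s,0)$. Finally, by [13] again, the first family gives every $Z(\varphi)$ with $\varphi\in W^{1,2}(\Omega)$, and hence every $(\nabla\varphi,0,0)$. ∎
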